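# Oracle Profile and Globe Tests for Gaussian Multiway Data with Unknown Nested Marginal Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal principal component analysis expands a random function one argument at a time. We ask how many replicates are needed before such an expansion is as useful as a known covariance. The data are Gaussian on a grid of $d=p_1\cdots p_D$ points with longest side $p_*$, and some unknown nested product basis makes their scores uncorrelated. For each fixed $D$, the sample size needed to estimate the covariance to small relative spectral error $\epsilon$ is $p_*/\epsilon^2$, up to logarithmic factors. For arbitrary $D$, it is at most $p_*^2/\epsilon^2$ times a fixed power of $\log(d/\epsilon)$. No eigenvalue gap or bound on the condition number is assumed. These bounds yield two-sample profile and globe tests that keep their level for all covariances and, under the model, come arbitrarily close to the known-covariance power. For trivariate data, a profile test that ignores the other profiles can need almost quadratically more replicates. The results concern sample size only: the estimators use exhaustive search.

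## 1 INTRODUCTION

A functional observation with several arguments has many more coordinates than a study has subjects. Hotelling's test is then unavailable, and power depends on what can be assumed about the covariance. Marginal functional principal component analysis (FPCA) suggests a flexible assumption (Chen, Delicado and Müller, 2017). One chooses a basis in the first argument, then a separate basis in the second argument for each resulting score, and so on.

Yang, Zhang, Liu, Yuen and Liu (2019) use this construction to compare two mean surfaces, both along single profiles and over the whole domain, or globe. Their precipitation records have $59\times365$ coordinates and 60 replicates. Their asymptotics keep the number of scores fixed and require distinct eigenvalues, and they leave three or more arguments to future work. Behind their proposal lies a basic question. Can a test that has to learn all the nested bases match a test that knows the covariance, with far fewer replicates than coordinates?

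The closest results concern smaller models or weaker losses. For a single Kronecker product, Franks, Oliveira, Ramachandran and Walter (2021) obtain relative error bounds free of the condition number; see also He and Cheng (2026). Sums of a few Kronecker products, and tensor trains, have been studied chiefly in absolute Frobenius error (Tsiligkaridis and Hero, 2013; Puchkin and Rakhuba, 2024; Patarusau et al., 2025). That loss does not control the inverse covariance. For two arguments, our model contains weak separability (Lynch and Chen, 2018) and partial separability (Zapata, Oh and Petersen, 2022). The bounds in the latter paper deteriorate as the marginal eigenvalue gaps close. Without structure, Euclidean alternatives remain testable (Blanchard and Fermanian, 2021), whereas Mahalanobis separation is known to be problematic when coordinates outnumber replicates (Verzelen and Arias-Castro, 2017).

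This paper makes three contributions.

First, we bound the cost of one unknown marginal basis. Suppose a class of covariances can be learned, and mix $p$ independent processes from that class by an unknown matrix. Given a very crude initial estimate, the mixture can be learned, with a constant loss of accuracy, from a number of additional observations that is nearly linear in $p$.

Second, we apply this to nested models of every order. For fixed order we determine the sample size up to logarithms. For growing order, the model has more than $d$ parameters, yet with bounded side lengths a power of $\log d$ observations suffices.

Third, we construct profile and globe tests for Gaussian samples with unequal covariances. They have nearly oracle power when the pooled covariance is nested. We also show that borrowing information across profiles, as Yang et al. propose, can be indispensable.

Section 2 sets out the model, Section 3 treats the covariance, and Section 4 treats the tests. Section 5 discusses limitations. All proofs are in the Supplementary Material.

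## 2 MODEL AND DATA STRUCTURE

Observations are recorded on $\mathcal G=[p_1]\times\dots\times[p_D]$, where $[p]=\{1,\dots,p\}$ and every $p_i\ge2$. Put $d=\prod_i p_i$ and $p_*=\max_i p_i$. The letters $c,C$ without subscripts denote positive absolute constants, and $\|\cdot\|$ is the spectral norm.

**Assumption 1.** The two samples are independent. Sample $m$ consists of $n_m$ independent $N(\mu_m,\Sigma_m)$ arrays, with $\Sigma_m$ positive definite.

The difference $Z$ of the sample means has law $N(\mu,\Sigma)$, where
$$\mu=\mu_1-\mu_2,\qquad \Sigma=\Sigma_1/n_1+\Sigma_2/n_2 .$$
Let $H_i^{(m)}$ be the orthonormal Helmert contrasts of sample $m$. As in Scheffé (1943), pair them to form the residuals
$$X_i=H_i^{(1)}/\sqrt{n_1}+H_i^{(2)}/\sqrt{n_2},\qquad i\le n=\min(n_1,n_2)-1 .$$
These are independent $N(0,\Sigma)$ arrays, independent of $Z$.

For a nonempty region $R\subset\mathcal G$ we test
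$$H_0^R:\mu_R=0\quad\text{against}\quad H_1^R:\mu_R\ne0 .$$
The globe hypothesis has $R=\mathcal G$. A profile hypothesis fixes the value of one argument.

For a class $\mathcal C$ of positive definite $q\times q$ matrices, define
$$\operatorname{Mix}_p(\mathcal C)=\Big\{\sum_{j=1}^p a_ja_j^\top\otimes C_j:\ a_1,\dots,a_p\text{ a basis of }\mathbb R^p,\ C_j\in\mathcal C\Big\}.$$
Let $\mathcal N(p_D)$ consist of all positive definite $p_D\times p_D$ matrices, and define the *nested* class recursively by
$$\mathcal N=\mathcal N(p_1,\dots,p_D)=\operatorname{Mix}_{p_1}\{\mathcal N(p_2,\dots,p_D)\}.$$

**Assumption 2.** The pooled covariance $\Sigma$ belongs to $\mathcal N$.

The bases need not be orthogonal, and they may differ on every branch. Thus $\mathcal N$ has at least $d(p_D+1)/2$ free parameters.

**Remark 1.** For $D=2$, the marginal FPCA scores are all uncorrelated exactly when $\Sigma=\sum_j\psi_j\psi_j^\top\otimes C_j$, where the $\psi_j$ are the marginal eigenvectors. The chi-square limit in Theorem 2 of Yang et al. (2019) needs the retained scores to be uncorrelated, which is not automatic. For the process $\zeta\{\sqrt2\,\psi_1(s)\phi_1(t)+\psi_2(s)\phi_2(t)\}$, with $\zeta$ standard normal and both pairs of functions orthonormal, the limit is $2\chi_1^2$ instead of $\chi_2^2$. Assumption 2 makes the absence of correlation explicit and extends it to any order.

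## 3 Covariance estimation for multiway data

We measure error by
$$\Delta(\widehat\Sigma,\Sigma)=\big\|\log(\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2})\big\| .$$
Thus $\Delta\le\epsilon$ means $e^{-\epsilon}\Sigma\preceq\widehat\Sigma\preceq e^{\epsilon}\Sigma$. Let $n(\mathcal C;\epsilon,\delta)$ be the least number of independent $N(0,\Sigma)$ observations from which some estimator attains $\Delta\le\epsilon$ with probability at least $1-\delta$, for every $\Sigma\in\mathcal C$.

Without eigenvalue gaps the bases cannot be recovered, and our procedure does not try to recover them. It has three stages.

1. Apply an estimator for $\mathcal C$ to many projections in the first argument. This gives a long list of matrices, some of which approximate the $C_j$.
2. Find one covariance that nearly satisfies every true statement about a single component, without deciding which statements are true.
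3. Repeat the second stage independently and take a matrix median. The law of the data is unchanged when a component changes sign, and this prevents the remaining errors from aligning across repetitions.

The procedure starts from a rough estimate.

**Assumption 3.** From $n_0$ observations one can compute a matrix $\Sigma_0$ such that $\Sigma_0\preceq\Sigma\preceq\Lambda\Sigma_0$ with probability at least $1-\delta/4$, for every $\Sigma\in\operatorname{Mix}_p(\mathcal C)$.

Only $\log\Lambda$ enters the result.

**Theorem 1.** *Let $\mathcal C$ be a class of positive definite $q\times q$ matrices, closed under positive scalar multiples. Let $\epsilon,\delta\in(0,c)$, and suppose that Assumption 3 holds and that $n_{\mathcal C}=n(\mathcal C;\epsilon,\delta/(8p))$ is finite. With $\ell=\log\{pq\Lambda n_{\mathcal C}/(\epsilon\delta)\}$,*
$$n(\operatorname{Mix}_p(\mathcal C);3000\epsilon,\delta)\le n_{\mathcal C}+C\big(n_0\ell^2+p\ell^4+p\ell^2/\epsilon^2\big).$$

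For example, suppose that the members of $\mathcal C$ have condition number at most $\kappa$. Regard an observation as a $p\times q$ matrix, and let $G$ be the covariance of its first column. Then $\kappa^{-1}G\otimes I\preceq\Sigma\preceq\kappa G\otimes I$. Estimating $G$ gives Assumption 3 with $n_0\le C\{p+\log(1/\delta)\}$ and $\Lambda=4\kappa^2$. So any learnable structure of the $C_j$, such as sparsity, can still be exploited when the marginal basis is unknown. The added cost depends on $q$ and $\kappa$ only through logarithms.

For nested models, Assumption 3 holds with no restriction on conditioning. This leads to the main result.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1/2]$ and $L=\log\{d/(\epsilon\delta)\}$. For every $D$ and all $p_1,\dots,p_D\ge2$:*

*(a) $n(\mathcal N;\epsilon,\delta)\le C^D\,p_*\,L^4/\epsilon^2$;*

*(b) $n(\mathcal N;\epsilon,\delta)\le C\,p_*^2\,L^5/\epsilon^2$;*

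*(c) $n(\mathcal N;\epsilon,1/4)\ge c\,p_*/\epsilon^2$ if $\epsilon\le c$.*

By (a) and (c), a nested array of fixed order is, up to logarithms, as easy to learn as its longest one-dimensional section. By (b), on a grid with $D$ binary arguments, order $D^5$ observations give any fixed accuracy. An unrestricted covariance on that grid needs at least $2^D$.

## 4 Profile and globe tests of multiway data

Reserve $n_c$ residuals for calibration and compute $\widehat\Sigma$ from the others. For a region $R$, let $\widehat\Sigma_R$ be the corresponding principal submatrix, and put
$$T_R(x)=x_R^\top\widehat\Sigma_R^{-1}x_R,\qquad 
\widehat p_R=\frac{1+\#\{i\le n_c:T_R(X_i)\ge T_R(Z)\}}{n_c+1}.$$

The benchmark is the oracle test based on $Z_R^\top\Sigma_R^{-1}Z_R$, the classical maximin test against Mahalanobis alternatives. Its power at level $\alpha$ is
$$\beta_R=P\{\chi^2_{|R|}(\tau_R)>\chi^2_{|R|,\alpha}\},\qquad \tau_R=\mu_R^\top\Sigma_R^{-1}\mu_R ,$$
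where $\chi^2_{r,\alpha}$ is the upper $\alpha$ quantile.

**Theorem 3.** *Let Assumption 1 hold and let $\alpha,\eta\in(0,1/2]$.*

*(a) Under $H_0^R$, $P(\widehat p_R\le\alpha)\le\alpha$ for all $\Sigma_1,\Sigma_2$.*

*(b) Let Assumption 2 also hold. Suppose that $n_c\ge C/(\alpha\eta^3)$, and that enough residuals remain to take $\widehat\Sigma$ from Theorem 2 with $\epsilon=c\eta/\log\{1/(\alpha\eta)\}$ and $\delta=\eta/2$. Then, for every region $R$ and all means,*
$$P(\widehat p_R\le\alpha)\ge\beta_R-\eta .$$

There are $1+\sum_ip_i$ profile and globe hypotheses. Dividing $\alpha$ by this number controls the familywise error. For fixed $D,\alpha,\eta$, each of these tests then comes within $\eta$ of its Bonferroni oracle once both sample sizes exceed $p_*$ by a polylogarithmic factor.

The next theorem shows what cannot be done. In it, the samples are Gaussian with a common covariance in $\mathcal N$, and a test must have level $\alpha$ throughout this model.

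**Theorem 4.** *Fix any $\tau>0$.*

*(a) If $n_1+n_2<p_*$, the infimum of the power of any globe test over alternatives with $\tau_{\mathcal G}=\tau$ is at most $\alpha$.*

*(b) Let $\mathcal G=[p_1]\times[q]\times[q]$ and $R=\{1\}\times[q]\times[q]$. If $n_1+n_2<q^2$, the same conclusion holds, with $\tau_R=\tau$, for any test of $H_0^R$ that uses only the measurements in $R$.*

On a $q\times q\times q$ grid, therefore, a profile examined alone needs order $q^2$ replicates for any guaranteed power. With the other profiles available, $q$ replicates times a power of $\log q$ give nearly oracle power.

## 5 Discussion

Marginal expansions can support inference on every coordinate of a multiway Gaussian process with few replicates. Neither truncation to a few scores nor identification of the eigenfunctions is needed.

The results have three limitations. The estimators search exponentially large nets and have large constants, so no numerical study is reported. The power guarantee needs Gaussian data on a finite grid and an exactly nested pooled covariance, although the level does not need the nesting. Finally, when $D$ grows, the bounds leave a gap between $p_*$ and $p_*^2$. We do not know whether $p_*$ times a fixed power of $\log d$ always suffices.

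## SUPPLEMENTARY MATERIAL

Every stage below uses fresh observations and is analysed conditionally on the earlier stages. A stage that cannot be carried out returns the identity matrix. Choices are made by universally measurable selection. We write $\|E\|_U=\|U^{-1/2}EU^{-1/2}\|$, and $\|\cdot\|_1$ for the trace norm.

### S1 Four lemmas

We use the bound of Warren (1968), in the form of Pollack and Roy (1993): $M\ge r$ real polynomials of degree at most $s$ in $r$ variables have at most $(CsM/r)^r$ sign patterns in $\{-,0,+\}^M$.

**Lemma 1.** *Let $\Phi:\mathbb R^r\to\mathbb R^m$ be polynomial of degree at most $s$, and let $0<t\le K$. The set $\Phi(\mathbb R^r)\cap[-K,K]^m$ has a $t$-net in the maximum norm, made of its own points, whose log-cardinality is at most $Cr\log(2smK/t)$.*

*Proof.* Choose one point of the set for each sign pattern of the polynomials $\Phi_i-kt$, where $k$ is an integer with $|k|\le K/t+1$. ∎

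We apply this to matrices, and to affine maps on matrices, in spectral norms. The change of norm costs a power of $d$ inside the logarithm.

The next lemma finds one matrix that honours all the true members of a family of claims. Its proof adapts the betting arguments of defensive forecasting (Vovk, Takemura and Shafer, 2005) and online multiobjective optimization (Lee, Noarov, Pai and Roth, 2022).

**Lemma 2.** *Let $\mathcal K$ be a known compact convex set of positive definite matrices containing $\Sigma$. Let $\Theta$ be finite, and put $\eta=9\sqrt{\log(2|\Theta|/\delta)/T}$. In each case below, $T$ observations yield $E\in\mathcal K$ with the stated property, with probability at least $1-\delta$.*

*(a) Given matrices $Q_\theta\succeq0$, we have $E\succeq(1-\eta)Q_\theta$ for every $\theta$ with $\Sigma\succeq Q_\theta$.*

*(b) Given $U$ dominating every member of $\mathcal K$, and nonempty closed convex sets $\mathcal K_\theta\subset\mathcal K$, we have $\min_{S\in\mathcal K_\theta}\|E-S\|_U\le\eta$ for every $\theta$ with $\Sigma\in\mathcal K_\theta$.*

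*Proof.* Call $\theta$ true if $\Sigma$ satisfies its claim. Define the convex function
$$v_\theta(E)=\max_{H\in\mathcal H_\theta}\{f_\theta(H)-\operatorname{tr}(HE)\}$$
as follows.

In (a), take $f_\theta(H)=\operatorname{tr}(HQ_\theta)$, and let $\mathcal H_\theta$ consist of the $H\succeq0$ with $f_\theta(H)\le1$ and $\operatorname{tr}H\le\max_{S\in\mathcal K}\|S^{-1}\|$. If $E\in\mathcal K$ and $w^\top Ew\le w^\top Q_\theta w=1$, then $ww^\top\in\mathcal H_\theta$. Hence $v_\theta(E)\le\eta$ implies $E\succeq(1-\eta)Q_\theta$.

In (b), take $f_\theta(H)=\min_{S\in\mathcal K_\theta}\operatorname{tr}(HS)$, and let $\mathcal H_\theta$ consist of the symmetric $H$ with $\|U^{1/2}HU^{1/2}\|_1\le1$. By duality, $v_\theta$ is the distance in the statement.

Start with weights $w_{1\theta}=1$. In round $t$, take a saddle point $(E_t,(H_\theta))$ of
$$\sum_\theta w_{t\theta}\{f_\theta(H_\theta)-\operatorname{tr}(H_\theta E)\},$$
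minimizing over $E\in\mathcal K$ and maximizing over the $H_\theta$. One exists by the minimax theorem. Then observe $X_t$ and set
$$u_\theta=X_t^\top H_\theta X_t-\operatorname{tr}(H_\theta E_t),\qquad w_{t+1,\theta}=w_{t\theta}\,\psi(\lambda u_\theta),$$
where $\psi(x)=\max(1+x,1/2)$. Conditionally on the past, three facts hold:

1. $\sum_\theta w_{t\theta}\,\mathbb Eu_\theta\le0$.
2. $\mathbb E\min(u_\theta,0)^2\le3$ for every $\theta$.
3. For true $\theta$, there is $u'_\theta\le u_\theta$ with $\mathbb Eu'_\theta\ge v_\theta(E_t)$ and $\mathbb E(u'_\theta)^2\le3$.

The first follows from the saddle property and $\Sigma\in\mathcal K$.

In (b), $u_\theta$ has variance at most 2 and mean of modulus at most 1. For true $\theta$ we also have $f_\theta(H)\le\operatorname{tr}(H\Sigma)$. So the other two facts hold with $u'_\theta=u_\theta$.

In (a), comparison with $H=0$ gives $\operatorname{tr}(H_\theta E_t)\le f_\theta(H_\theta)\le1$, so $u_\theta\ge-1$. For true $\theta$, obtain $u'_\theta$ by multiplying the quadratic form in $u_\theta$ by $f_\theta(H_\theta)/\operatorname{tr}(H_\theta\Sigma)\in[0,1]$, reading $0/0$ as 0. Its mean is $v_\theta(E_t)\in[0,1]$ and its variance is at most 2.

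The function $\psi$ is nondecreasing, with $\psi(x)\le1+x+\min(x,0)^2$ and $1/\psi(x)\le1-x+2x^2$. Consequently
$$\mathbb E\sum_\theta w_{T+1,\theta}\le|\Theta|e^{3\lambda^2T},\qquad 
\mathbb E\,\frac{\exp\{\lambda\sum_tv_\theta(E_t)\}}{w_{T+1,\theta}}\le e^{6\lambda^2T}\quad(\theta\text{ true}).$$
Put $k=\log(2|\Theta|/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every true $\theta$ satisfies
$$T^{-1}\sum_tv_\theta(E_t)\le9\lambda+2k/(\lambda T).$$
Take $\lambda=\frac12\sqrt{k/T}$ and $E=T^{-1}\sum_tE_t$, and use the convexity of $v_\theta$. ∎

Part (a) handles lower bounds on $\Sigma$ with no conditioning assumption. We add upper bounds by matrix multiplicative weights (Arora and Kale, 2007).

**Lemma 3.** *Suppose that $\Sigma$ lies in the known set $\mathcal K_0=\{S:\Sigma_0\preceq S\preceq\Lambda\Sigma_0\}$. Let $\mathcal A,\mathcal B$ be families of at most $e^k$ matrices, each with $q$ columns and full column rank, and fix $\gamma\in(0,1)$. From $C_\gamma(k+\log 2q)\log 2q$ observations one can compute $E\in\mathcal K_0$ such that, with probability at least $1-\gamma$, all $A\in\mathcal A$ and $B\in\mathcal B$ satisfy*
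$$\|\Sigma^{-1/2}A\|\le1\ \Rightarrow\ \|E^{-1/2}A\|\le1+\gamma,\qquad 
\|\Sigma^{1/2}B\|\le1\ \Rightarrow\ \|E^{1/2}B\|\le1+\gamma .$$

*Proof.* Call $A$ or $B$ valid if it satisfies the corresponding premise. Put $\eta=\gamma/12$ and $m=\lceil\eta^{-2}\log 2q\rceil$. We construct $E_1,\dots,E_m$ in turn. For each $B$ let
$$G_{iB}=\min\{2,(B^\top E_iB)^{-1}\},\qquad \rho_{iB}\propto\exp\Big(-\eta\sum_{l<i}G_{lB}\Big),\quad\operatorname{tr}\rho_{iB}=1,$$
where the minimum acts on eigenvalues.

In round $i$, draw $C\eta^{-2}\{k+\log(m/\eta)\}$ observations, with second moment matrix $S$. By Bernstein's inequality, outside probability $\eta/m$, every $\operatorname{tr}(\rho_{iB}B^\top SB)$ is within a factor $1\pm\eta$ of its mean. Then $\Sigma$ belongs to
$$\mathcal K_i=\{E\in\mathcal K_0:(1-\eta)\operatorname{tr}(\rho_{iB}B^\top EB)\le\operatorname{tr}(\rho_{iB}B^\top SB)\text{ for all }B\}.$$
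Apply Lemma 2(a) to $\mathcal K_i$ and the matrices $AA^\top$, using as many observations again. Outside probability $\eta/m$, it gives $E_i\in\mathcal K_i$ with $A^\top E_i^{-1}A\preceq(1-\eta)^{-1}I$ for all valid $A$.

Let $B$ be valid. Since $\min(2,1/x)\ge2-x$ for $x>0$, we have $\operatorname{tr}(\rho_{iB}G_{iB})\ge1-3\eta$. By the Golden–Thompson inequality, each round multiplies $\operatorname{tr}\exp(-\eta\sum_lG_{lB})$ by at most $1-\eta(1-3\eta)+2\eta^2$. This trace starts at $q$, so
$$m^{-1}\sum_iG_{iB}\succeq(1-6\eta)I .$$

Define $E^{-1}=m^{-1}\sum_iE_i^{-1}$. Then $E\in\mathcal K_0$, and the bound for $A$ follows by averaging. For valid $B$,
$$E^{-1}\succeq m^{-1}\sum_iB(B^\top E_iB)^{-1}B^\top\succeq(1-6\eta)BB^\top ,$$
which gives the bound for $B$. ∎

From now on, let $\Sigma=\sum_{j\le p}a_ja_j^\top\otimes C_j$, and let $b_1,\dots,b_p$ be the basis dual to the $a_j$. Put
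$$J_j=\Sigma^{1/2}(b_j\otimes C_j^{-1/2})=\Sigma^{-1/2}(a_j\otimes C_j^{1/2}).$$
Then $(J_1,\dots,J_p)$ is an orthogonal matrix, and
$$J_jJ_j^\top=\Sigma^{-1/2}(a_jb_j^\top\otimes I)\Sigma^{1/2}.\tag{1}$$
For an estimate $E$, write $N=\Sigma^{-1/2}E\,\Sigma^{-1/2}$. Let $\Pi_\sigma(N)$ be the orthogonal projection onto the eigenvectors of $N$ with eigenvalues outside $[1-\sigma,1+\sigma]$.

The last lemma turns accuracy on each component into accuracy in the spectral norm. Its second half is a matrix variant of the usual median argument for raising confidence (see Hsu and Sabato, 2016).

**Lemma 4.** *Fix $C_1,\dots,C_p$ and $\sigma\le1/10$. Suppose that a positive definite estimator using $n'$ observations satisfies, for every basis $(a_j)$,*
$$P\big\{\max_j\|\Pi_\sigma(N)J_j\|^2\le1/200\big\}\ge199/200 .\tag{2}$$
*Then $C(n'+p)\log(2pq/\delta)$ observations give $\Delta\le3\sigma$ with probability at least $1-\delta$, for every basis. The construction uses only the given estimator.*

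*Proof. Symmetry.* View observations as $p\times q$ matrices. Let $F$ be the $p\times p$ matrix formed by the first columns of $p$ extra observations. It is almost surely invertible. Apply the given estimator to the $F^{-1}X_i$, and transform its output $E'$ into $E=(F\otimes I)E'(F\otimes I)^\top$. Conditioning on $F$ shows that (2) still holds, since $N$ and the $J_j$ change by a common orthogonal transformation.

If all observations are multiplied on the left by an invertible $G$, the new output becomes $(G\otimes I)E(G\otimes I)^\top$. For signs $s_j$, the choice $G=\sum_js_ja_jb_j^\top$ preserves the law of the data. By (1), $N$ therefore has the same law as $ONO$, where $O=\sum_js_jJ_jJ_j^\top$. It follows that $J_j^\top\,\mathbb E\Pi_\sigma(N)\,J_k=0$ for $j\ne k$. The diagonal blocks are bounded by (2), so
$$\mathbb E\,\Pi_\sigma(N)\preceq I/100 .$$

*Median.* Take $K=\lceil C\log(2pq/\delta)\rceil$ independent copies $E_i$. Let $\widehat\Sigma$ be any positive definite $P$ such that
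$$K^{-1}\sum_i\Pi_\sigma(P^{-1/2}E_iP^{-1/2})\preceq I/50 .\tag{3}$$
The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) bounds the probability that $P=\Sigma$ violates (3) by $pq\,e^{-cK}$.

Suppose that both $\Sigma$ and $P$ satisfy (3). The condition is invariant under congruence, so we may take $\Sigma=I$. Put $\Delta=\|\log P\|$ and $N_i=P^{-1/2}E_iP^{-1/2}$. The matrix $Q=P^{1/2}-P^{-1/2}$ has norm $2\sinh(\Delta/2)$. Choose a unit vector $x$ with $Qx=\pm\|Q\|x$. By (3), some $i$ has
$$|\Pi_\sigma(E_i)x|^2+|\Pi_\sigma(N_i)x|^2\le1/25 .$$
For $y=x-\Pi_\sigma(E_i)x$ and $z=x-\Pi_\sigma(N_i)x$, expansion gives
$$|y^\top Qz|\ge(1-1/25-1/50)\|Q\| .$$
On the other hand,
$$Q=(E_i-I)P^{-1/2}-P^{1/2}(N_i-I),$$
so $|y^\top Qz|\le2\sigma e^{\Delta/2}$. Hence $0.94(1-e^{-\Delta})\le2\sigma$, which implies $\Delta\le3\sigma$. ∎

### S2 Proof of Theorem 1

Let $\gamma$ be a small absolute constant, fixed in Step 2, and assume $\epsilon,\delta\le\gamma\le10^{-4}$.

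**Step 1: a list containing the component covariances.** Compute $\Sigma_0$, and suppose that it satisfies the bounds in Assumption 3. The matrix $\Sigma_0^{-1/2}(ab^\top\otimes I)\Sigma_0^{1/2}$ is quadratic in $(a,b)\in\mathbb R^{2p}$. By (1), its norm at $(a_j,b_j)$ is at most $\sqrt\Lambda$.

Put $t=c\delta/(p\sqrt{qn_{\mathcal C}})$. Lemma 1, at accuracy $t/\sqrt\Lambda$, gives at most $e^{Cp\ell}$ pairs such that, for each $j$, one of them satisfies
$$\|\Sigma^{-1/2}(ab^\top\otimes I)\Sigma^{1/2}-J_jJ_j^\top\|\le t .$$
Multiply on the left by $J_j^\top$ and put $s=b_j^\top a$. This gives
$$\|s\,\Sigma^{1/2}(b\otimes C_j^{-1/2})-J_j\|\le t .$$
Thus $s\neq0$, and the covariance of $X^\top b$ lies between $(1-t)^2C_j/s^2$ and $(1+t)^2C_j/s^2$. By Pinsker's inequality, $n_{\mathcal C}$ copies of $X^\top b$ are within total variation $Ct\sqrt{qn_{\mathcal C}}\le\delta/(8p)$ of a sample from $N(0,C_j/s^2)$.

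Draw $n_{\mathcal C}$ observations. For every $b$ in the net, apply the estimator for $\mathcal C$ to the vectors $X_i^\top b$. Let $\mathcal L$ be the list of outputs. With probability at least $1-\delta/2$, after rescaling each $a_j$ and $C_j$ without changing $\Sigma$, there are matrices
$$V_j\in\mathcal L\quad\text{with}\quad\Delta(V_j,C_j)\le\epsilon,\qquad j=1,\dots,p.$$

Condition on such a list, and discard everything else from this step. The displayed property does not involve the $a_j$. Hence the following steps work for every basis, as Lemma 4 requires. Write
$$A_j=a_j\otimes V_j^{1/2},\qquad B_j=b_j\otimes V_j^{-1/2}.$$
The singular values of $C_j^{1/2}V_j^{-1/2}$ lie in $[e^{-\epsilon/2},e^{\epsilon/2}]$. Therefore
$$\|\Sigma^{-1/2}A_j\|\le e^{\epsilon/2},\quad\|\Sigma^{1/2}B_j\|\le e^{\epsilon/2},\quad\|\Sigma^{-1/2}(\Sigma B_j-A_j)\|\le2\epsilon .\tag{4}$$

**Step 2: constant accuracy.** Compute a new $\Sigma_0$. For each $V\in\mathcal L$, take two nets:

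- a $\gamma$-net of the matrices $A=a\otimes V^{1/2}$ of norm at most $2\sqrt\Lambda$, in the norm $\|\Sigma_0^{-1/2}A\|$;
- a $(\gamma/\sqrt\Lambda)$-net of the matrices $B=b\otimes V^{-1/2}$ of norm at most 2, in the norm $\|\Sigma_0^{1/2}B\|$.

These are balls in $p$-dimensional spaces, so there are at most $e^{Cp\ell}$ points in all. For each $j$, some net points $A,B$ satisfy
$$\|S^{-1/2}(A-A_j)\|\le\gamma,\qquad\|S^{1/2}(B-B_j)\|\le\gamma\qquad\text{for all }S\in\mathcal K_0 .$$
By (4), they become valid in the sense of Lemma 3 after division by $1+2\gamma$. Apply that lemma to all the nonzero net points, so divided. Outside probability $2\gamma$, both $\|E^{-1/2}A_j\|$ and $\|E^{1/2}B_j\|$ are at most $1+C\gamma$ for every $j$. Replacing $V_j$ by $C_j$ gives
$$J_j^\top(N+N^{-1}-2I)J_j\preceq C\gamma I .$$
Since $N+N^{-1}-2I\succeq\Pi_{1/10}(N)/110$, condition (2) holds with $\sigma=1/10$ once $\gamma$ is small enough.

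Apply Lemma 4 and double its output. For any $\delta'\in(0,1)$, we obtain a matrix $U$ with
$$U/4\preceq\Sigma\preceq U\tag{5}$$
outside probability $\delta'$, using $C(n_0+p\ell^2)\log(2pq/\delta')$ observations.

**Step 3: accuracy of order $\epsilon$.** Obtain (5) with $\delta'=1/400$, and let $\mathcal K=\{S:U/4\preceq S\preceq U\}$. Form nets as in Step 2, now with accuracy $\epsilon$ and radius 4 in the norms $\|U^{-1/2}A\|$ and $\|U^{1/2}B\|$. For each pair of net points put
$$\mathcal K_{A,B}=\{S\in\mathcal K:\|U^{-1/2}(SB-A)\|\le4\epsilon\}.$$
By (4), the pair nearest to $(A_j,B_j)$ has $\Sigma\in\mathcal K_{A,B}$.

Apply Lemma 2(b) to the nonempty sets, with accuracy $\epsilon$ and failure probability $1/400$. This takes $Cp\ell/\epsilon^2$ observations. For that nearest pair,
$$\|U^{-1/2}(E-\Sigma)B\|\le4\epsilon+8\epsilon .$$
Replacing $B$ by $B_j$ adds at most $\epsilon$. By (5), $\|(N-I)J_j\|\le26e^{\epsilon/2}\epsilon\le30\epsilon$. Since $\Pi_\sigma(N)\preceq(N-I)^2/\sigma^2$, condition (2) holds with $\sigma=1000\epsilon$.

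Apply Lemma 4 to the whole of this step, including the computation of $U$, with failure probability $\delta/2$. The error is at most $3000\epsilon$, and the total number of observations is at most
$$n_0+n_{\mathcal C}+C\ell\{(n_0+p\ell^2)\ell+p\ell/\epsilon^2\}.\qquad∎$$

### S3 Proof of Theorem 2

Write each matrix at the last level as $\sum_ja_ja_j^\top$. A member of $\mathcal N$ is then described by a tree of depth $D$, with a basis at every internal node. For a leaf $l$, let $y_l$ be the tensor product of the basis vectors along its path, and let $w_l$ be the product of the dual vectors. Then
$$w_l^\top y_k=1\{l=k\},\qquad\Sigma=\sum_ly_ly_l^\top,\qquad\Sigma^{-1}=\sum_lw_lw_l^\top .$$
Note that $D\le2L$. For the upper bounds we may assume that $\epsilon$ and $\delta$ are below any given absolute constant.

**The rough estimate.** Consider the sets $\{x:|w^\top x|>1\}$, where $w=u_1\otimes\dots\otimes u_D$, and put $r=\sum_ip_i$. By Warren's bound, they cut out at most $(CDn_0/r)^r$ subsets of $n_0\ge r$ points. The Vapnik–Chervonenkis inequality then shows that, for some $n_0\le CDp_*L$, all their empirical frequencies are within $1/20$ of their probabilities, outside probability $\delta/4$.

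Choose any $S\in\mathcal N$ whose Gaussian probabilities match these frequencies to within $1/20$. Since $w_l^\top\Sigma w_l=1$ and
$$P\{|N(0,4)|>1\}-P\{|N(0,1)|>1\}>1/10,$$
we have $w_l^\top Sw_l\le4$. Hence $\operatorname{tr}(\Sigma^{-1}S)\le4d$. Exchanging the roles of $S$ and $\Sigma$ gives $\operatorname{tr}(S^{-1}\Sigma)\le4d$. So Assumption 3 holds with $\Sigma_0=S/(4d)$ and $\Lambda=16d^2$.

**Part (a).** For $D=1$, the sample covariance needs $C\{p_1+\log(1/\delta)\}/\epsilon^2$ observations. For larger $D$, apply Theorem 1 successively $D-1$ times. All the accuracies required are at least $3000^{-D}\epsilon$, and all the failure probabilities are at least $\delta/d^4$. Each application adds at most $C^Dp_*(L+\log n_{\mathcal C})^4/\epsilon^2$ observations. Inductively $\log n_{\mathcal C}=O(L)$, and summation proves (a).

**Part (b).** We replace Step 3 by a refinement that loses no accuracy from one level to the next. Suppose (5) holds, and keep the set $\mathcal K$ of Step 3.

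For a node $\nu$, let $P_\nu$ be the tensor product of the matrices $ab^\top$ along its path, with the identity in the remaining arguments. Then $\Sigma^{-1/2}P_\nu\Sigma^{1/2}$ is the orthogonal projection onto the span of those $\Sigma^{-1/2}y_l$ whose leaves lie below $\nu$. Denote the children of $\nu$ by $\nu j$, and define
$$\mathcal T_\nu(E)=\sum_{j\ne k}P_{\nu j}EP_{\nu k}^\top\quad(\nu\text{ internal}),\qquad 
\mathcal T_l(E)=P_lEP_l^\top-y_ly_l^\top\quad(l\text{ a leaf}).$$
Every $\mathcal T_\nu$ vanishes at $\Sigma$, and $E-\Sigma=\sum_\nu\mathcal T_\nu(E)$, the sum running over all nodes. After whitening by $\Sigma$, terms of equal depth act on orthogonal subspaces. Thus
$$\|E-\Sigma\|_\Sigma\le4(D+1)\max_\nu\|\mathcal T_\nu(E)\|_U .\tag{6}$$

The linear part of $\mathcal T_\nu$ has norm at most 2 for $\|\cdot\|_\Sigma$, and hence at most 8 for $\|\cdot\|_U$. Its constant part has norm at most 1. Its coefficients are polynomials of degree at most $4D$ in at most $2Dp_*+2p_*^2$ variables, which describe one path and one basis with its dual.

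Put $\eta=\epsilon/\{80(D+1)\}$. Applying Lemma 1 at each depth gives a family of affine maps $\mathcal T$, of log-cardinality at most $CDp_*^2L$, that approximates every $\mathcal T_\nu$ to within $\eta$ in $\|\cdot\|_U$, uniformly on $\mathcal K$. Apply Lemma 2(b), with accuracy $\eta$, to the nonempty sets
$$\{S\in\mathcal K:\|\mathcal T(S)\|_U\le\eta\}.$$
The set belonging to the approximation of $\mathcal T_\nu$ contains $\Sigma$. Hence $\|\mathcal T_\nu(E)\|_U\le8\eta+2\eta$ for all $\nu$. By (6), $\|E-\Sigma\|_\Sigma\le\epsilon/2$, so $\Delta\le\epsilon$. With failure probability $\delta/4$, this takes $CD^3p_*^2L/\epsilon^2$ observations.

At each level, run Steps 1 and 2 of S2 with $\delta'=\delta/4$, followed by this refinement. The same accuracy $\epsilon$ now serves at every level, and the failure probabilities are again at least $\delta/d^4$. All logarithms are $O(L)$, as in part (a). The total is at most
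$$CD\{Dp_*L^2+p_*L^3+D^3p_*^2L/\epsilon^2\}\le Cp_*^2L^5/\epsilon^2 .$$

**Part (c).** Give one grid line of length $p_*$ an arbitrary covariance $G$, and let all other coordinates be independent standard normal variables. This covariance is diagonal in a product basis that uses the eigenvectors of $G$, so it is nested. The other coordinates carry no information on $G$, and $\Delta$ cannot increase on passing to a principal submatrix. The claim is therefore the classical lower bound $cp_*/\epsilon^2$ for estimating an unrestricted $p_*\times p_*$ Gaussian covariance in relative spectral error (see Franks et al., 2021, Section 6). ∎

### S4 Proof of Theorem 3

Given $\widehat\Sigma$, under $H_0^R$ the values $T_R(Z),T_R(X_1),\dots,T_R(X_{n_c})$ are independent and identically distributed. This proves (a).

For (b), condition on an estimate with $\Delta\le\epsilon$. Put $r=|R|$, $\tau=\tau_R$, $z_\alpha=\chi^2_{r,\alpha}$ and $M=\Sigma_R^{1/2}\widehat\Sigma_R^{-1}\Sigma_R^{1/2}$. Then $\|M-I\|\le2\epsilon$. Subtract $\operatorname{tr}(M-I)$ from every statistic, which leaves $\widehat p_R$ unchanged. The statistic at $Z$ becomes $|g+\theta|^2+\xi$, where $g\sim N(0,I_r)$, $|\theta|^2=\tau$ and
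$$\xi=(g+\theta)^\top(M-I)(g+\theta)-\operatorname{tr}(M-I).$$
The calibration statistics have the same form with $\theta=0$. For $x\ge1$, the standard tail bounds for Gaussian linear and quadratic forms give, outside probability $Ce^{-x}$,
$$|\xi|\le C\epsilon(x\sqrt r+\tau),\qquad|g+\theta|^2\ge r+\tau/2-Cx\sqrt r .\tag{7}$$

We use two elementary facts, valid above the median of $\chi_r^2$. The hazard rate of $\chi_r^2$ is at least $c/\sqrt r$. Every noncentral $\chi^2_r$ density is at most $C/\sqrt r$, since it is a Poisson mixture of central densities with at least $r$ degrees of freedom.

Let $h=c_1\eta\sqrt r$ with $c_1$ small, and let $x=C_1\log\{1/(\alpha\eta)\}$ with $C_1$ large. Then $z_\alpha\le r+Cx\sqrt r$. If the constant in the definition of $\epsilon$ is small enough, (7) and the hazard bound show that a calibration statistic exceeds $z_\alpha+2h$ with probability at most
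$$\alpha e^{-cc_1\eta}+Ce^{-x}\le\alpha(1-c_2\eta).$$
By Chebyshev's inequality and the bound on $n_c$, at most $\alpha n_c-1$ of them do so, outside probability $\eta/8$. On that event, the test rejects whenever $|g+\theta|^2+\xi>z_\alpha+2h$.

If $\tau\ge C_2x\sqrt r$ with $C_2$ large, this inequality follows from (7). Otherwise (7) gives $|\xi|\le h$, and the density bound gives
$$P(|g+\theta|^2>z_\alpha+3h)\ge\beta_R-\eta/8 .$$
Finally, (7) fails with probability at most $\eta/8$, and the estimate fails with probability at most $\eta/2$. ∎

### S5 Proof of Theorem 4

Let $\Gamma$ be positive semidefinite, with kernel spanned by a unit vector $w$. We place the covariance $W(\Gamma+\sigma^2I)W^\top$ on part of the grid, in two ways.

For (a), use the grid line from the proof of Theorem 2(c). Take $\Gamma=I-ww^\top$ and $W=A$, an invertible $p_*\times p_*$ matrix.

For (b), identify the profile with a $q\times q$ matrix and take $W=A\otimes I_q$. Take the standard basis of $\mathbb R^q$, and a second orthonormal basis whose first vector has no zero coordinate. Let $\Gamma_j$ be the orthogonal projection onto the matrices with zero diagonal in the $j$th basis. Only scalar matrices are diagonal in both bases, so $\Gamma=\Gamma_1+\Gamma_2$ has kernel spanned by $w=I_q/\sqrt q$. Both matrices
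$$C_j=W(\Gamma_j+\sigma^2I/2)W^\top,\qquad j=1,2,$$
belong to $\mathcal N(q,q)$. Choose a basis in the first argument in which $a_1,a_2$ have first coordinate 1 and the other vectors have first coordinate 0, and put $C_j=I$ for $j>2$. The profile then has the required covariance $C_1+C_2$.

In either case, draw $A$ with independent standard normal entries, and generate the data on the line or profile as
$$Y_i=W\big(\Gamma^{1/2}g_i+\sigma g_i'+\sigma h\,1\{i\le n_1\}\,w\big),\qquad i\le n_1+n_2,$$
with independent standard normal vectors $g_i,g_i'$. Given $A$, the noncentrality is $h^2n_1n_2/(n_1+n_2)$ for every $\sigma>0$. It suffices to show that, as $\sigma\to0$, the law of $(Y_i)$ converges in total variation to a limit that does not depend on $h$.

Write $(Y_i)=F_0+\sigma F_1$, where $F_0,F_1$ are polynomial maps of the underlying Gaussian variables and $F_0$ does not involve $h$. The image of $F_0$ contains every tuple orthogonal to some $W^{-\top}w$. In (a), this covers all tuples, because $n_1+n_2<p_*$. In (b), it covers all tuples orthogonal to an invertible matrix. Since $n_1+n_2<q^2$, these include a neighbourhood of any linearly independent tuple of traceless matrices.

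By Sard's theorem, the differential of $F_0$ is surjective somewhere. As $F_0$ is polynomial, it is surjective almost everywhere. On a small ball around such a point, adjoin coordinates that complete $F_0$ to a diffeomorphism. The same coordinates complete $F_0+\sigma F_1$ for small $\sigma$. The change-of-variables formula and Scheffé's lemma give convergence in total variation for the Gaussian measure restricted to that ball. Finitely many disjoint balls of this kind carry all but an arbitrarily small probability, which proves the convergence.

The mixtures with $h=0$ and with noncentrality $\tau$ therefore merge in total variation. A level $\alpha$ test has average power at most $\alpha+o(1)$ under the second mixture. ∎
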